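# The exact trade-off between rank and sparsity in the decomposition of binary shapes

Claude

*Autonomous unpublished manuscript*

**MSC:** 15A03, 90C26, 68U10, 52A40

**Keywords:** Low-rank and sparse decomposition; Matrix rigidity; Image reconstruction; Tree median; Convex shapes

## Abstract

Silhouettes are standard test images for low-rank and sparse matrix minimization, although a silhouette with a slanted outline does not have low rank. We ask how many of its pixels must be moved into the sparse component for the remainder to have rank $r$. For an $m\times q$ binary matrix whose column supports are pairwise nested or disjoint, we prove that the answer is exactly the value of an $r$-median problem on a tree. One binary decomposition is then optimal for both the $\ell_0$ and the $\ell_1$ cost, and it can be computed in $O(mq+rq^2)$ operations. For the $N\times N$ image of a fixed convex shape or polygon, the answer is $(\kappa+o(1))N^2/r$ when $r\to\infty$ and $r=o(N)$. We compute $\kappa$ for shapes with nested sections and determine it within a factor 16 for all convex shapes. Finally, for the $45^\circ$ rectangle inscribed in the unit square with a vertex at $(a,0)$, we show that $\kappa=\frac12(1-\frac1n)$ if $a$ is rational with denominator $n$, and $\kappa=\frac12$ if $a$ is irrational. The irrational rectangles are the only convex shapes in the unit square that maximize $\kappa$.

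## 1. Introduction

Many methods for matrix data assume that the signal is the sum of a low-rank matrix and a sparse matrix [1,2]. Qu, Xiu, Zhang and Fan [3] brought this assumption into the matrix regression of Zhou and Li [4]. Their low-rank and sparse decomposition regularized matrix minimization (LSDMM) model writes the coefficient matrix as $B=E+F$, and its error bound involves the rank of $E$ and the number of nonzero entries of $F$. In their image experiments, $E$ is a binary picture of a square, a cross, a T-shape, a star, a bat or a chicken.

However, these pictures are of two different kinds. An upright square, cross or T-shape has rank at most two, whereas a single slanted edge forces the rank to grow linearly with the resolution. A picture of the second kind becomes low-rank only after some of its own pixels are moved into $F$. Two questions arise: how many pixels are needed to reach rank $r$, and which geometric features of the shape determine this number?

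The number in question is the rigidity of the matrix in the sense of Valiant [5], whose connection with low-rank and sparse decomposition was noted in [1]. Research on rigidity mostly seeks bounds for algebraic matrices; see [6] for a survey and [7] for recent progress. Exact values are rare. The closest earlier result is due to Pudlák and Vavřín [8], who determined the rigidity of the $N\times N$ triangular all-ones matrix. It is asymptotic to $N^2/(4r)$ for $1\ll r\ll N$.

On the computational side, Gillis and Vavasis [9] proved that low-rank approximation in $\ell_0$ or $\ell_1$ is NP-hard already at rank one. The approximation schemes in [10,11] run in polynomial time only for fixed rank. To our knowledge, no sharp value was available even for a disc.

The contributions of this paper are as follows.

1. For binary matrices whose column supports are pairwise nested or disjoint, we determine the trade-off exactly, at every size and rank, and compute an optimal decomposition in polynomial time. The class includes the image of every convex shape with a horizontal or vertical axis of symmetry. The same decomposition is optimal for all $\ell_p$ costs with $0\le p\le1$.
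2. For every convex shape and every polygon, rank times minimal sparsity is $(\kappa+o(1))N^2$ when $1\ll r\ll N$. We give a formula for $\kappa$ when the sections are nested, and bounds within a factor 16 for all convex shapes.
3. For $45^\circ$ rectangles we compute $\kappa$ exactly. It is discontinuous at every rational aspect ratio. We also identify all convex shapes in the unit square for which $\kappa$ is largest.

Several ideas are borrowed. Testing a linear dependence among well separated rows against the sparsity of $F$ comes from [8]. The greedy piercing of subtrees is a standard argument for chordal graphs [12], and averaging over submatrices is a standard way to bound rigidity [13]. The motion along a boundary by alternating horizontal and vertical chords was used by John [14] for the wave equation, where the arithmetic of a rectangle's sides also matters [15].

Section 2 fixes the notation and collects auxiliary results. Section 3 presents the algorithm, and Section 4 contains the main theorems. Section 5 gives examples, and Section 6 concludes.

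## 2. Preliminaries

### 2.1. Notation

Let $p\in[0,1]$, with the convention that $|a|^0=1$ for $a\ne0$ and $|0|^0=0$. Then

$$|ab|^p=|a|^p|b|^p,\qquad |a+b|^p\le|a|^p+|b|^p. \tag{2.1}$$

The Lebesgue measure of a set $X$ is $|X|$. For $S\subset\mathbb R^2$, the section at $x$ is $S_x=\{y:(x,y)\in S\}$. The variable $x$ indexes rows and $y$ indexes columns. A *convex shape* is a compact convex set with nonempty interior. Polygons need not be convex. For $S\subset[0,1]^2$, the image $B_N(S)\in\{0,1\}^{N\times N}$ has entry 1 when the centre of the corresponding pixel lies in $S$.

Let $u$ be a real measurable function on a product of two finite measure spaces. A function has rank at most $r$ if it has the form $\sum_{k=1}^r a_k(x)b_k(y)$ with measurable factors. Define

$$\rho(u,r)=\inf_{\operatorname{rank}E\le r}\operatorname{meas}\{u\ne E\},\qquad \kappa^+(u)=\limsup_{r\to\infty}r\rho(u,r),\qquad \kappa^-(u)=\liminf_{r\to\infty}r\rho(u,r).$$

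When the last two agree, their value is $\kappa(u)$. A bounded set is identified with its indicator function on a box containing it.

### 2.2. Auxiliary results

We use two published theorems. The first is the one-dimensional quantization theorem [16, Theorem 6.2].

**Proposition 2.1.** *Let $\mu$ be a finite, compactly supported measure on $\mathbb R$, and let $h$ be the density of its absolutely continuous part. Then*

$$\lim_{r\to\infty}\ r\min_{\#Z\le r}\int\operatorname{dist}(t,Z)\,d\mu(t)=\frac14\Big(\int\sqrt h\Big)^2 .$$

Suppose that $\mu$ is the image of Lebesgue measure on a bounded Borel set $X$ under a bounded, monotone, locally absolutely continuous function $t$. The set $\{t'=0\}$ has a null image, and $h(t(x))=1/|t'(x)|$ almost everywhere on the rest of $X$. Hence

$$\int\sqrt h=\int_X\sqrt{|t'(x)|}\,dx. \tag{2.2}$$

The second theorem is due to Connes, Feldman and Weiss [17]. It applies in particular to solvable groups.

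**Proposition 2.2.** *Let a countable amenable group act on a standard Borel space by Borel bijections that preserve the null sets of a $\sigma$-finite measure. Outside an invariant null set, the orbit relation is an increasing union of Borel equivalence relations with finite classes.*

We also need some elementary properties of $\rho$.

**Proposition 2.3.**

*(a) We have $|\rho(u,r)-\rho(v,r)|\le\operatorname{meas}\{u\ne v\}$. Restriction to a product subset does not increase $\rho$, and extension by zero does not change it.*

*(b) If $u$ is constant on the cells $X_i\times Y_j$ of two finite partitions, the infimum defining $\rho(u,r)$ may be restricted to functions that are constant on these cells.*

*(c) We have $\sqrt{\kappa^\pm(u+v)}\le\sqrt{\kappa^\pm(u)}+\sqrt{\kappa^+(v)}$. In particular, adding a function of finite rank does not change $\kappa^\pm$.*

**Proof.** Part (a) is immediate. For (b), choose independent uniform points $x_i\in X_i$ and $y_j\in Y_j$. The step function with values $E(x_i,y_j)$ has rank at most $r$, and its expected error equals the error of $E$.

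For (c), use $\rho(u+v,r+r')\le\rho(u,r)+\rho(v,r')$ with $r'/r\to\theta>0$. This gives

$$\kappa^\pm(u+v)\le(1+\theta)\kappa^\pm(u)+(1+\theta^{-1})\kappa^+(v),$$

and it remains to optimize over $\theta$. □

## 3. Proposed algorithm

### 3.1. Model analysis

LSDMM charges a decomposition $B=E+F$ the amount $\lambda_1\|E\|_*+\lambda_2\|F\|_1$, where the nuclear norm is a surrogate for the rank. To find which decompositions exist, we keep the rank itself and consider

$$R_p(B,r)=\inf_{E,F\in\mathbb R^{m\times q}}\Big\{\sum_{i,j}\alpha_i\beta_j|F_{ij}|^p\ :\ B=E+F,\ \operatorname{rank}E\le r\Big\}. \tag{3.1}$$

The weights $\alpha_i,\beta_j$ are positive, and they equal one for pixel images. With unit weights, $R_0$ is the rigidity and $R_1$ is the smallest possible value of $\|F\|_1$.

**Condition 1.** The matrix $B$ is binary, and the supports of any two of its columns are nested or disjoint.

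Condition 1 holds if the row supports are totally ordered by inclusion, because the column supports are then totally ordered too. In particular, it holds for $B_N(S)$ when the horizontal or the vertical sections of $S$ are nested.

Such matrices have a well-known tree representation [18]. Among the nonzero columns, call $j$ an ancestor of $j'$ if the support of $j$ strictly contains that of $j'$, or if the supports are equal and $j<j'$. The ancestors of a column form a chain. Join each nonzero column $j$ to its nearest ancestor, or to a new root $o$ if it has none. We call this edge $j$ and give it length $\beta_j$.

The result is a tree $\mathcal T$. We regard it as a metric space with distance $d$, including the interior points of its edges. A point $z'$ is *below* $z$ if $z$ lies on the path from $z'$ to $o$.

For a vertex $v$, let $b_v\in\{0,1\}^q$ indicate the edges between $v$ and $o$. The columns that equal 1 in row $i$ form a chain closed under taking ancestors. Therefore row $i$ of $B$ equals $b_{v_i}$ for some vertex $v_i$. For all vertices $v,w$ and all $p\in[0,1]$,

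$$\sum_j\beta_j|(b_v-b_w)_j|^p=d(v,w). \tag{3.2}$$

### 3.2. Tree median algorithm

Algorithm 1 selects at most $r$ vertices and moves each row to the nearest selected vertex or to the root.

> **Algorithm 1:** Tree median method for solving (3.1)
>
> **Input:** A matrix $B$ satisfying Condition 1, weights $\alpha,\beta$, and a rank $r\ge1$.
>
> 1. Construct $\mathcal T$ and $v_1,\dots,v_m$.
> 2. Find a set $Z$ of at most $r$ vertices minimizing $\sum_i\alpha_i\,d(v_i,Z\cup\{o\})$.
> 3. Set row $i$ of $\hat E$ equal to $b_z$, where $z\in Z\cup\{o\}$ is nearest to $v_i$.
>
> **Output:** $\hat E$ and $\hat F=B-\hat E$.

Step 1 takes $O(mq)$ operations [18]. Step 2 is a weighted $(r+1)$-median problem on a tree with at most $q+1$ vertices, in which a sufficiently large weight forces the root to be selected. Tamir's algorithm [19] solves it in $O(rq^2)$ operations. Since $b_o=0$, the output has rank at most $r$.

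## 4. Theoretical analysis

### 4.1. Global optimality

A real matrix of rank $r$ can have arbitrarily many distinct rows, whereas Algorithm 1 uses at most $r$ nonzero ones. The following theorem shows that nothing is lost.

**Theorem 4.1.** *Assume Condition 1 and let $p\in[0,1]$. Let $E$ be a real matrix of rank at most $r$, and put $\delta_i=\sum_j\beta_j|B_{ij}-E_{ij}|^p$. Then there is a set $Z$ of at most $r$ points of $\mathcal T$ such that*

$$d(v_i,Z\cup\{o\})\le\delta_i\quad\text{for every row } i. \tag{4.1}$$

*Moreover,*

$$R_p(B,r)=\min_{Z\subset\mathcal T,\ \#Z\le r}\ \sum_i\alpha_i\,d(v_i,Z\cup\{o\}), \tag{4.2}$$

*and the minimum is attained by a set of vertices. The output of Algorithm 1 is thus a global minimizer of (3.1) for all $p\in[0,1]$ simultaneously.*

**Proof.** We construct $Z$ in Step 1, bound its size in Step 2, and deduce (4.2) in Step 3.

*Step 1.* Let $D_i$ be the closed ball in $\mathcal T$ with centre $v_i$ and radius $\delta_i$. Discard the balls containing $o$. Each remaining ball has a unique point nearest to $o$, called its top, and the whole ball lies below its top.

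Select a ball whose top $z$ is farthest from $o$. Add $z$ to $Z$, discard all balls containing $z$, and repeat until no ball remains. The resulting set satisfies (4.1).

Suppose that a ball still present at some stage meets the ball selected at that stage in a point $w$. Both tops lie on the path from $w$ to $o$, and $z$ is at least as far from $o$ as the other top. That ball therefore contains $z$ and is discarded. Hence the selected balls are pairwise disjoint.

*Step 2.* We show that the rows of $E$ corresponding to the selected balls are linearly independent, which gives $\#Z\le r$. Otherwise, there is a nonempty set $I$ of selected indices with $\sum_{i\in I}c_iE_i=0$ and all $c_i\neq0$. Put

$$g=\sum_{i\in I}c_ib_{v_i}=\sum_{i\in I}c_i(B_i-E_i),$$

where $B_i$ and $E_i$ denote rows. Regard $g$ as the function on $\mathcal T$ that equals $g_j$ in the interior of edge $j$. By (2.1),

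$$\int_{\mathcal T}|g|^p\le\sum_{i\in I}|c_i|^p\delta_i. \tag{4.3}$$

On the other hand, $g(z)$ is the sum of those $c_i$ for which $v_i$ lies below $z$. Choose $\varepsilon>0$ so that the balls of radii $\delta_i+\varepsilon$, $i\in I$, remain pairwise disjoint and still avoid $o$.

Fix $i\in I$ and a number $t\in(0,\delta_i+\varepsilon)$ that is not the distance from $v_i$ to a vertex. The sphere of radius $t$ about $v_i$ consists of one point $z_0$ on the path to the root and possibly other points $z_1,\dots,z_k$. The subtrees below $z_1,\dots,z_k$ are disjoint. A vertex lies in the ball of radius $t$ exactly when it is below $z_0$ and below none of $z_1,\dots,z_k$. The only centre indexed by $I$ in this ball is $v_i$, so

$$c_i=g(z_0)-\sum_{l=1}^kg(z_l),\qquad\text{and hence}\qquad |c_i|^p\le\sum_{l=0}^k|g(z_l)|^p.$$

Integrate over $t$ and sum over the disjoint enlarged balls. This yields

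$$\sum_{i\in I}|c_i|^p(\delta_i+\varepsilon)\le\int_{\mathcal T}|g|^p,$$

which contradicts (4.3).

*Step 3.* Inequality (4.1) gives "$\ge$" in (4.2). Replace each $z\in Z$ by a random endpoint of its edge, chosen with mean $z$. The distance from a fixed vertex is affine along each edge, so the expected objective does not increase. The minimum is therefore attained at vertices. For such a set, (3.2) shows that Step 3 of Algorithm 1 gives a feasible decomposition with the same cost. □

**Remark 4.2.** For $p=0$, the proof works over every field. Moreover, Condition 1 characterizes the binary matrices all of whose submatrices have, for every $r$, a minimizer with at most $r$ distinct nonzero rows. Indeed, the condition passes to submatrices. If it fails, some submatrix has rows $(1,0),(0,1),(1,1)$, and at $r=2$ its only minimizer is the submatrix itself.

### 4.2. Shapes with nested sections

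**Theorem 4.3.** *Let $S$ be a bounded Borel set whose sections $S_x$ are totally ordered by inclusion. Let $\mu$ be the image, under $x\mapsto|S_x|$, of Lebesgue measure on a bounded interval containing the projection of $S$. Let $h$ be the density of the absolutely continuous part of $\mu$. Then*

$$\rho(S,r)=\min_{\#Z\le r}\int\operatorname{dist}(t,Z\cup\{0\})\,d\mu(t),\qquad \kappa(S)=\frac14\Big(\int\sqrt h\Big)^2.$$

**Proof.** Divide the range of $|S_x|$ into intervals of length $\eta$, and group the values of $x$ accordingly. Replace all sections in a group by one of them. Since the sections are nested, each changes by a set of measure at most $\eta$. Both sides of the first identity therefore change by $O(\eta)$.

By Proposition 2.3(b), the new set is described by a weighted matrix with nested rows. Its tree is a path, and the distance of each row from the root is the length of its section. Apply Theorem 4.1 and let $\eta\to0$ to obtain the first identity.

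That minimum lies between the unrestricted quantization errors with $r+1$ and with $r$ points. Proposition 2.1 gives the second identity. □

One case will be used repeatedly. Let $\varphi$ be strictly monotone and locally bi-Lipschitz on an open interval. Let $X$ be a bounded Borel subset of that interval, and let $Y$ be a bounded Borel set. The function $t(x)=|Y\cap(\varphi(x),\infty)|$ satisfies $|t'|=|\varphi'|\,\mathbf 1_Y\circ\varphi$ almost everywhere. Theorem 4.3 and (2.2) give

$$\sqrt{\kappa\big(\mathbf 1\{x\in X,\ y\in Y,\ y>\varphi(x)\}\big)}=\frac12\int_{X\cap\varphi^{-1}(Y)}\sqrt{|\varphi'(x)|}\,dx. \tag{4.4}$$

### 4.3. Convex shapes and polygons

Let $S$ be a convex shape or a polygon. Apart from axis-parallel segments and finitely many points, its boundary consists of finitely many disjoint open arcs $y=\varphi_\gamma(x)$, $x\in I_\gamma$. Each $\varphi_\gamma$ is strictly monotone and locally bi-Lipschitz. Let $\Gamma$ be the union of these arcs, equipped with the measure $\sqrt{|\varphi_\gamma'|}\,dx$. Its total mass

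$$L(S)=\sum_\gamma\int_{I_\gamma}\sqrt{|\varphi_\gamma'|}\,dx=\int_{\partial S}\sqrt{|dx\,dy|}$$

is finite by the Cauchy–Schwarz inequality. Almost everywhere on a box containing $S$,

$$\mathbf 1_S=\sum_\gamma\pm\mathbf 1\{x\in I_\gamma,\ y>\varphi_\gamma(x)\}+\text{a function of finite rank}. \tag{4.5}$$

Different arcs can share rows or columns, so the terms in (4.5) cannot be optimized separately. The limit exists nevertheless.

**Theorem 4.4.** *Let $S$ be a convex shape or a polygon. Then $\kappa(S)$ exists, satisfies $\kappa(S)\le L(S)^2/4$, and is positive if and only if $\Gamma\ne\emptyset$. If $S$ is convex, then*

$$\frac{L(S)^2}{64}\le\kappa(S)\le\frac{L(S)^2}{4}.$$

**Proof.** Equations (4.4) and (4.5), with Proposition 2.3(c), give $\kappa^+(S)\le L(S)^2/4$. We may assume that $\Gamma\neq\emptyset$. Step 1 proves that the limit exists for certain finite models, Steps 2 and 3 approximate $S$ by such models, and Step 4 proves the lower bounds.

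*Step 1.* A *model* is a finite matrix $A$ with positive row weights $\alpha_v$ and column weights $\beta_w$. It represents the function

$$u_A\big((v,s),(w,t)\big)=A_{vw}\mathbf 1\{t>s\},\qquad s,t\in(0,1),$$

with the measures $\alpha_v\,ds$ and $\beta_w\,dt$. Its *graph* is the bipartite graph of the nonzero entries of $A$. Put

$$L(A)=\sum_{A_{vw}\neq0}\sqrt{\alpha_v\beta_w}.$$

Suppose that $A$ has $b$ rows, and divide $(0,1)$ into $k$ equal intervals. The part of $u_A$ where $s$ and $t$ lie in different intervals has rank at most $kb$. The rest consists of $k$ copies of $u_A$, each with its product measure multiplied by $k^{-2}$. Thus

$$\rho\big(u_A,k(r+b)\big)\le\rho(u_A,r)/k.$$

Since $\rho$ is nonincreasing in the rank, letting $k\to\infty$ gives $\kappa^+(u_A)\le(r+b)\rho(u_A,r)$ for every $r$. Hence $\kappa(u_A)$ exists.

*Step 2.* Call two points of $\Gamma$ *linked* if they have the same abscissa or the same ordinate. Each point is linked to finitely many others. We claim that, outside a null set, the equivalence relation generated by linking is an increasing union of Borel equivalence relations $\mathcal R_k$ with finite classes.

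If $S$ is convex, a point has at most one vertical partner and at most one horizontal partner. Exchanging partners, and fixing points that have none, defines two involutions that preserve null sets. They generate a dihedral group, so Proposition 2.2 applies.

If $S$ is a polygon, the maps $\varphi_\gamma$ extend to affine maps of $\mathbb R$ and generate a countable solvable group. Equivalent points have abscissas in the same orbit. Apply Proposition 2.2 on $\mathbb R$, pull the finite relations back through the finite-to-one abscissa map, and intersect them with our relation. This proves the claim.

Let $\Gamma_k$ consist of the points that are $\mathcal R_k$-equivalent to all points linked to them. These sets increase to $\Gamma$ up to a null set. Every component of $\Gamma_k$ under linking lies in one $\mathcal R_k$-class and is therefore finite. Given $\eta>0$, fix $k$ so that $\Gamma\setminus\Gamma_k$ has mass less than $\eta/2$.

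*Step 3.* List the points of each component of $\Gamma_k$ in lexicographic order, and let $s$ be the abscissa of the first point. The *type* of the component records the arcs containing its points and the coincidences among their abscissas and among their ordinates. There are countably many types.

For a fixed type, the distinct abscissas $x_v(s)$ and the distinct ordinates $y_w(s)$ are given by fixed compositions of the maps $\varphi_\gamma^{\pm1}$. These compositions are strictly monotone and locally bi-Lipschitz. Up to a null set, divide the parameters $s$ of each type into countably many Borel sets $U$ on which every $|x_v'|$ and $|y_w'|$ varies by a factor of at most $1+\eta$. Retain finitely many sets $U$ of positive measure, so that the total discarded mass of $\Gamma$ is less than $\eta$.

The sets $X=x_v(U)$ are pairwise disjoint, since points of $\Gamma_k$ with the same abscissa belong to the same component. The same holds for the sets $Y=y_w(U)$. Each retained piece of $\Gamma$ is the graph of some $\varphi_\gamma$ over one set $X$, with image one set $Y$. Using the signs in (4.5), define

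$$u'=\sum_{\text{retained pieces}}\pm\mathbf 1\{x\in X,\ y\in Y,\ y>\varphi_\gamma(x)\}.$$

Up to finite rank, $\mathbf 1_S-u'$ is a sum of terms of two kinds. The terms over the discarded parts of the arcs have values of $\sqrt\kappa$ summing to at most $\eta/2$, by (4.4). The terms $\pm\mathbf 1\{x\in X,\ y\notin Y,\ y>\varphi_\gamma(x)\}$ have $\kappa=0$, again by (4.4). Therefore

$$\Big|\sqrt{\kappa^\pm(S)}-\sqrt{\kappa^\pm(u')}\Big|\le\eta/2. \tag{4.6}$$

On the block of a retained piece, write $x=x_v(s)$ and $y=y_w(t)$ with $s,t\in U$. The condition $y>\varphi_\gamma(x)$ becomes $y_w(t)>y_w(s)$. The block is thus $\pm\mathbf 1\{t>s\}$ plus a constant.

The map $s\mapsto|U\cap(-\infty,s)|/|U|$ identifies $U$ with $(0,1)$, preserving order and normalized measure up to null sets. Consequently, up to finite rank, $u'$ is a model $A_\eta$ with entries in $\{0,\pm1\}$ and weights $|X|$ and $|Y|$, with each of the two measures distorted by a factor of at most $1+\eta$. Hence

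$$(1+\eta)^{-2}\kappa(u_{A_\eta})\le\kappa^\pm(u')\le(1+\eta)^2\kappa(u_{A_\eta}).$$

Also, the mass of a retained piece is $\int_U\sqrt{|x_v'y_w'|}\,ds$, which is within a factor $1+\eta$ of $\sqrt{|X||Y|}$. Together with (4.6), this proves that $\kappa(S)$ exists and that

$$\kappa(u_{A_\eta})\to\kappa(S),\qquad L(A_\eta)\to L(S)\qquad(\eta\to0). \tag{4.7}$$

*Step 4.* If $S$ is convex, the graph of $A_\eta$ is a disjoint union of paths and even cycles. Give edge $vw$ the weight $\sqrt{\alpha_v\beta_w}$. Each component has an induced matching carrying at least a quarter of its weight. For a path, take the heaviest residue class of edges modulo three. For a cycle with $2n$ edges, take $\lfloor2n/3\rfloor\ge n/2$ edges spaced three apart, and average over rotations.

Restrict the model to the rows and columns of these matchings. The result is a direct sum of triangles. After changing signs of rows and adding all-ones blocks on one side of the diagonal, it becomes the region above one monotone polygonal line. By Proposition 2.3 and (4.4),

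$$2\sqrt{\kappa(u_{A_\eta})}\ge L(A_\eta)/4.$$

Now (4.7) gives $\kappa(S)\ge L(S)^2/64$.

Finally, a polygon with a slanted side meets some small box in a right triangle. Restriction to that box shows that $\kappa(S)>0$. □

Storing a rank-$r$ factorization and $s$ further entries takes $2Nr+s$ real numbers. The theorem gives the minimum of this count as well.

**Corollary 4.5.** *Let $S\subset[0,1]^2$ be a fixed convex shape or polygon. If $r\to\infty$ and $r=o(N)$, then*

$$R_0(B_N(S),r)=(\kappa(S)+o(1))\,\frac{N^2}{r}.$$

*If $\kappa(S)>0$, then*

$$\min_r\{2Nr+R_0(B_N(S),r)\}=\big(2\sqrt{2\kappa(S)}+o(1)\big)N^{3/2}.$$

**Proof.** The boundary meets $O(N)$ pixels. Proposition 2.3(a) and (b) give $N^{-2}R_0(B_N(S),r)=\rho(S,r)+O(1/N)$ uniformly in $r$, which proves the first statement.

Taking $r=\lceil\sqrt N\rceil$ shows that a minimizer in the second statement has $r=O(\sqrt N)$. By monotonicity of $R_0$, ranks below $N^{1/4}$ cost at least a constant times $N^{7/4}$. The first statement therefore applies at the minimizer, and it remains to minimize $2Nr+\kappa(S)N^2/r$. □

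### 4.4. Extremal shapes

For $0<a<1$, let $S(a)$ be the rectangle with vertices $(a,0)$, $(1,1-a)$, $(1-a,1)$ and $(0,a)$. Its sides have slopes $\pm1$. All these rectangles have the same perimeter, and $L(S(a))=2$ for every $a$.

**Theorem 4.6.** *We have*

$$\kappa(S(a))=\begin{cases}\dfrac12\Big(1-\dfrac1n\Big)&\text{if $a$ is rational with denominator $n$ in lowest terms},\\[2mm] \dfrac12&\text{if $a$ is irrational}.\end{cases}$$

*Every convex shape $S\subset[0,1]^2$ satisfies $\kappa(S)\le1/2$. Equality holds if and only if $S=S(a)$ with $a$ irrational.*

**Proof.** Steps 1 and 2 give a lower and an upper bound. Steps 3 and 4 evaluate the rectangles, and Step 5 treats the case of equality.

*Step 1.* Let $A$ be a model whose weights all equal $\omega$ and whose graph is a disjoint union of paths with $e\ge1$ edges in total. We claim that

$$\kappa(u_A)\ge(e\omega)^2/8. \tag{4.8}$$

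Place the vertices at distinct integers, with rows at even positions and columns at odd positions, so that every edge joins consecutive integers. Let $\Omega_+$ be the union of the blocks whose column lies to the right of their row, and let $\Omega_-$ be the union of the other blocks. Let $e_\pm$ be the number of edges in $\Omega_\pm$.

Take $E$ of rank at most $r$, an integer $k\ge1$, and independent uniform variables $\xi,\xi'\in(0,1)$. Sample every row interval at the points $(l+\xi)/k$ and every column interval at the points $(l+\xi')/k$, where $0\le l<k$. The sample of $u_A$ on an edge block is a triangular matrix of rank at least $k-1$.

The edges in $\Omega_+$ form a matching. Restrict the sample of $E$ to their rows and columns, ordered by position, and correct its entries in $\Omega_+$ to agree with $u_A$. All blocks above the diagonal become zero. The corrected matrix is therefore block triangular and has rank at least $e_+(k-1)$.

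Each correction changes the rank by at most one, so the sample has at least $e_+(k-1)-r$ errors in $\Omega_+$. By symmetry, it has at least $e_-(k-1)-r$ errors in $\Omega_-$. These regions are disjoint. Adding the two counts and taking expectations gives

$$\frac{k^2}{\omega^2}\operatorname{meas}\{u_A\ne E\}\ge e(k-1)-2r.$$

The choice $k=\lceil4r/e\rceil$ proves (4.8).

*Step 2.* Rescaling the axes multiplies $\kappa$ by the area factor. For the upper bound and its equality case, we may therefore assume that the convex shape $S$ touches all four sides of the unit square. Write $S_x=[f(x),g(x)]$ and

$$t(x)=\int_0^x(|f'|+|g'|).$$

Then $|S_x\triangle S_{x'}|\le|t(x)-t(x')|$. Also $t(1)\le2$, because a horizontal line meets $\Gamma$ at most twice.

Quantize the distribution of $t$ with $r$ points in its range, and replace each section by a section at the nearest selected value. The result has rank at most $r$. Proposition 2.1, (2.2) and the Cauchy–Schwarz inequality give

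$$\kappa(S)\le\frac14\Big(\int_0^1\sqrt{|f'|+|g'|}\Big)^2\le\frac{t(1)}4\le\frac12. \tag{4.9}$$

*Step 3.* Put $\langle\theta\rangle=\operatorname{dist}(\theta,2\mathbb Z)$. The section of $S(a)$ at $x$ is $[\langle x-a\rangle,\langle x+a\rangle]$. Successive links therefore visit the coordinates

$$x_i(s)=\langle s+2ia\rangle,\qquad y_i(s)=\langle s+(2i+1)a\rangle,\qquad i\in\mathbb Z.$$

Suppose that $a$ is irrational. Except for countably many $s$, the numbers $x_i(s)$ are distinct. The graphs of the models $A_\eta$ in the proof of Theorem 4.4 are thus unions of paths.

All derivatives in that construction equal $\pm1$, so all weights belonging to a set $U$ equal $|U|$. Subdivide the retained sets into pieces of one common small measure, discarding an arbitrarily small remainder. All weights are then equal. By (4.7) and (4.8),

$$\kappa(S(a))\ge L(S(a))^2/8=1/2,$$

and (4.9) gives equality.

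*Step 4.* Suppose that $a$ has denominator $n$. Take $s\in(0,1/n)$ and read the indices modulo $n$. The maps $x_i$ parametrize the $n$ intervals $(j/n,(j+1)/n)$, once each, and so do the maps $y_i$. For almost every $y$,

$$\mathbf 1_{S(a)}(x_i(s),y)=\varepsilon_i\big(\mathbf 1\{y>y_{i-1}(s)\}-\mathbf 1\{y>y_i(s)\}\big), \tag{4.10}$$

where $\varepsilon_i=x_i'=\pm1$. Up to finite rank, $S(a)$ is therefore a model with weights $1/n$ whose graph is a cycle with $2n$ edges.

Deleting one row vertex leaves a path with $2n-2$ edges. By (4.8), every function of rank at most $r$ has error at least

$$\Big(\frac{(n-1)^2}{2n^2}-o(1)\Big)\frac1r$$

outside any given one of the $n$ row strips. Sum over the strips. Each error is counted $n-1$ times, so $\kappa(S(a))\ge(n-1)/(2n)$.

For the reverse inequality, (4.10) telescopes to $\sum_i\varepsilon_i\mathbf 1_{S(a)}(x_i(s),\cdot)=0$. Let $s$ range over the midpoints of $k$ equal subintervals of $(0,1/n)$. The points $x_i(s)$ are then the midpoints of $nk$ equal subintervals of $(0,1)$, and their sections span a space of dimension at most $(n-1)k$.

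Replace each section by the section at the nearest such midpoint. Sections at $x$ and $x'$ differ in measure by at most $2|x-x'|$, so the total error is at most $1/(2nk)$. This gives $\kappa(S(a))\le(n-1)/(2n)$.

*Step 5.* Suppose that $\kappa(S)=1/2$. Equality in (4.9) gives $|f'|+|g'|=2$ almost everywhere. The same holds with the axes exchanged. Thus $\int_\Gamma|dx|=\int_\Gamma|dy|=2$, so $S$ has no axis-parallel side and almost every point of $\Gamma$ has both partners.

Let $\sigma$ denote the absolute slope on $\Gamma$. The values of $\sigma$ at vertical partners sum to 2, and the values of $1/\sigma$ at horizontal partners sum to 2. Both partner maps preserve null sets. The essential supremum $\sigma_+$ and the essential infimum $\sigma_-$ of $\sigma$ therefore satisfy

$$\sigma_++\sigma_-=2,\qquad \sigma_+^{-1}+\sigma_-^{-1}=2.$$

Hence $\sigma_+=\sigma_-=1$. By convexity, $S$ is a rectangle with slopes $\pm1$, so $S=S(a)$ for some $a$. Step 4 shows that $a$ is irrational. □

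## 5. Examples

### 5.1. The disc

The $8\times8$ image of the disc inscribed in the unit square has row sums $4,6,8,8,8,8,6,4$. Its tree is a path, and (4.2) asks for the best approximation of these numbers by $r$ values together with zero. The optimal costs for $r=1,2,3$ are $12$, $4$ and $0$. By Theorem 4.1, no real matrix of the same rank does better in $\ell_0$ or in $\ell_1$.

For the continuous disc, the section length is distributed as $\sqrt{1-s^2}$ with $s$ uniform on $(0,1)$. Theorem 4.3 and (2.2) give

$$\kappa=\frac14\Big(\int_0^{\pi/2}\sqrt{\sin\theta\cos\theta}\,d\theta\Big)^2\approx0.1794.$$

### 5.2. Comparison of shapes

Table 1 lists values given by Theorems 4.3 and 4.6. Its first row recovers the constant of [8].

**Table 1.** The constant $\kappa$ in $R_0(B_N(S),r)\sim\kappa N^2/r$ for $1\ll r\ll N$.

| Shape in the unit square | $\kappa$ |
|---|---|
| Triangle $y\le x$ | $1/4$ |
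| Region $y\le x^2$ | $2/9$ |
| Inscribed disc | $0.1794\ldots$ |
| Inscribed $45^\circ$ square | $1/4$ |
| Inscribed $45^\circ$ rectangle with sides $1:2$ | $1/3$ |
| Inscribed $45^\circ$ rectangle with sides $2:3$ | $2/5$ |
| Inscribed $45^\circ$ rectangle with irrational side ratio | $1/2$ |

In particular, an arbitrarily small change in the side ratio of the $45^\circ$ square can double the asymptotic number of pixels required in $F$.

## 6. Conclusion

We have determined how much of a binary shape must be assigned to the sparse component to reach a given rank. For matrices with nested or disjoint column supports, the problem is exactly a median problem on a tree, for every $\ell_p$ cost with $0\le p\le1$. For convex shapes and polygons, the $\ell_0$ trade-off in the range $1\ll r\ll N$ is governed by one constant. This constant depends on how the boundary arcs share rows and columns.

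Three questions remain open. First, we have no closed formula for $\kappa$ on a general convex shape, such as a tilted ellipse. Second, the proof that $\kappa$ exists uses amenability and does not cover all curved nonconvex shapes. Finally, our results describe the optimal decompositions, and it is not known how closely the convex LSDMM penalty can approach them.
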